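# Adding a Second Initial State to Adversarial MDPs: Tight $HS\sqrt{AK}$ Regret and the Limits of the $\sqrt S$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Do adversarial losses make reinforcement learning statistically harder than stochastic losses? Consider $K$ episodes of an Adversarial Markov Decision Process (AMDP) with $S$ states, $A$ actions, horizon $H$, unknown transitions, and bandit feedback. Kulkarni et al. (2026) lowered the $\widetilde O(HS\sqrt{AK})$ regret of Jin et al. (2020a) to $\widetilde O(\mathrm{poly}(H)\sqrt{SAK})$, which is the stochastic rate. Their model has a single initial state and lets the agent use any Markov policy.

We show that the improvement needs both conventions, although the stochastic rate does not. If the adversary chooses between two initial states, the best Markov policy performs a hypothesis test, and finding it requires comparing total variation distances. We obtain the following results:

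- With **two initial states**, the minimax regret of agents that deploy Markov policies is $\widetilde\Theta(\min\{HK,\,HS\sqrt{AK}\})$. The older rate is thus optimal in all four parameters. In two-dimensional linear AMDPs, the regret becomes linear in $K$.
- With **$N\le S/(4H)$ initial states**, even a history-dependent agent who knows the transition has minimax regret $\widetilde\Theta(\min\{HK,\sqrt{NHSAK}\})$. This reaches $S\sqrt{AK}$.
- With one initial state and **one linear constraint on the policy**, the minimax regret is again $\widetilde\Theta(\min\{HK,\,HS\sqrt{AK}\})$. It stays linear in $S$ even when the unconstrained optimum satisfies the constraint, a case in which stochastic losses allow $\sqrt S$.

## 1 Introduction

An episodic Markov Decision Process (MDP) is played for $K$ episodes of $H$ steps, under a transition that is fixed but unknown. In an Adversarial MDP (AMDP) (Even-Dar et al., 2009), the loss function may change arbitrarily between episodes. The agent commits to a Markov policy before each episode and sees losses only along her trajectory. Her regret is measured against the best fixed Markov policy.

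Jin et al. (2020a) proved an $\widetilde O(HS\sqrt{AK})$ regret bound and asked whether its linear dependence on $S$ is necessary. Kulkarni et al. (2026) showed that it is not. Their policy optimization method attains $\widetilde O(H^{5/2}\sqrt{SAK})$, and also $\widetilde O(\mathrm{poly}(d,H)\sqrt K)$ in $d$-dimensional linear AMDPs. Li and Tsuchiya (2026) and Zhang (2026) then reached $\widetilde O(H\sqrt{SAK})$, matching the lower bound for stochastic losses (Jin et al., 2018; Domingues et al., 2021). We omit lower-order terms when quoting earlier bounds.

The tabular rate therefore cannot be lowered further, and what remains to be improved is its generality. These results assume that *i)* every episode has the same initial state, and *ii)* the agent may choose her action distribution freely at every state. For stochastic losses, *i)* is a matter of notation: the standard $\sqrt S$ bounds let an adversary pick the initial states (Azar et al., 2017; Jin et al., 2018). Convention *ii)* fails whenever policies share parameters or obey a budget. This leads to our question:

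> *Does the $\sqrt S$ rate for AMDPs survive when i) the initial state varies, or ii) the policy class is restricted?*

### 1.1 Key Insight: Markov Policies as Hypothesis Tests

The answer is negative in both cases, for two separate reasons.

1. Suppose two initial states lead to a common state, and the losses that accompany them favor opposite actions there. A Markov policy should serve the start that is more likely to have led to that state. Its optimal value is then a *total variation distance*. Estimating this distance takes about $S$ times more samples than estimating the mean of a fixed value function.
2. An agent can avoid this test by remembering her start. However, one Markov policy can carry many starts along *disjoint paths* to unrelated targets. Each start then poses its own bandit problem over all state-action pairs.

**Table 1.** Regret for large $K$, without logarithmic factors. Unless stated otherwise, the losses are adversarial, the transition is unknown, and the agent deploys Markov policies.

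| Setting | Upper bound | Lower bound |
|---|---|---|
| One initial state (earlier work) | $H\sqrt{SAK}$ | $H\sqrt{SAK}$ |
| Any initial states, stochastic losses (earlier work) | $\mathrm{poly}(H)\sqrt{SAK}$ | $H\sqrt{SAK}$ |
| Two or more initial states | $HS\sqrt{AK}$ (Thm. 6.1) | $HS\sqrt{AK}$ (Thm. 4.2) |
| Two initial states, linear AMDP with $d=2$ | $HK$ | $HK$ (Prop. 4.3) |
| $N$ initial states, known transition, memory allowed | $\sqrt{NHSAK}$ (Thm. 6.1) | $\sqrt{NHSAK}$ (Thm. 5.1) |
| One initial state, restricted class | $HS\sqrt{AK}$ (Thm. 6.1) | $HS\sqrt{AK}$ (Thm. 7.1) |
| The class contains the optimum | $HS\sqrt{AK}$ (Thm. 6.1) | $S\sqrt{HAK}$ (Thm. 7.1) |
| The class contains the optimum, stochastic losses | $H^{3/2}\sqrt{SAK}$ (Prop. 7.2) | $H\sqrt{SAK}$ |

These two mechanisms give the results in Table 1.

1. Two initial states force $\widetilde\Omega(HS\sqrt{AK})$ regret, even under full-information feedback. The bound holds for arbitrarily large $K$, so no additive term can absorb it. The $\sqrt S$ rate returns if the losses are stochastic, the transition is known, or the second start is removed.
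2. An agent with memory can run a separate algorithm for each start, at the price of a factor $\sqrt N$. We show that this factor is necessary, even though the comparator is a single memoryless policy.
3. A single budget constraint also restores the factor $S$. When the class is known to contain the optimum, this separates adversarial from stochastic losses.
4. One algorithm attains $\widetilde O(HS\sqrt{AK})$ for every sequence of initial states and every policy class. It bounds the expected regret, and we do not claim that it is computationally efficient.

### 1.2 Related Work

**AMDPs with One Initial State.** Zimin and Neu (2013) attain $\widetilde O(\sqrt{HSAK})$ with a known transition by mirror descent over occupancy measures. Rosenberg and Mansour (2019) and Jin et al. (2020a) add confidence sets for the transition, and our upper bound follows this line. For linear AMDPs, efficient $\sqrt K$ bounds are given by Kulkarni et al. (2026), Liu et al. (2026), and Levy et al. (2026).

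**Adversarial Transitions.** Transitions that change at every layer make learning computationally hard (Abbasi-Yadkori et al., 2013) and the regret exponential in $H$ (Tian et al., 2021; Wang et al., 2026). The closest model to ours is that of Schlisselberg et al. (2026), where only some steps are adversarial. We borrow their idea of conditioning the occupancy measure on the outcome of such a step. For a bounded number of initial states, we know of no earlier lower bound above $\Omega(H\sqrt{SAK})$.

**Other Sources of an Extra Factor $S$.** Reward-free exploration needs $\Omega(S^2A/\epsilon^2)$ episodes (Jin et al., 2020b), and Wu et al. (2021) study a related multi-objective problem. There the learner must be near-optimal for many objectives, whereas ours competes with one policy on one objective. Our main tool is the moment-matching method for estimating $\ell_1$ norms (Lepski et al., 1999; Cai and Low, 2011; Valiant and Valiant, 2011; Jiao et al., 2018). We prove the version we need from scratch.

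## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. The letters $c$ and $C$ denote small and large positive universal constants. The symbols $\widetilde O$, $\widetilde\Omega$, and $\widetilde\Theta$ suppress powers of $\log(SAHK)$.

### 2.1 AMDPs with Several Initial States

The $S$ states are partitioned into layers $\mathcal S_0,\dots,\mathcal S_{H-1}$, the actions are $[A]$, and the transition $P$ moves from each layer to the next. There are $N=|\mathcal S_0|$ initial states. Before the interaction, an oblivious adversary fixes an initial state $x_k\in\mathcal S_0$ and a loss function $\ell_k$ with values in $[0,1]$ for each $k\in[K]$.

A Markov policy $\pi$ assigns an action distribution to every state. Let $q_x^{P',\pi}(s,a)$ be its probability of visiting $(s,a)$ from $x$ under a transition $P'$. Its expected loss is $V_k^\pi(x)=\langle q_x^{P,\pi},\ell_k\rangle$, and $Q_k^\pi$ is the corresponding action-value function.

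Fix a known, nonempty, compact class $\Pi$ of Markov policies. Outside Sections 6 and 7, it contains all of them. The regret is
$$
\mathcal R_K=\sum_{k=1}^K V_k^{\pi_k}(x_k)-\min_{\pi\in\Pi}\sum_{k=1}^K V_k^{\pi}(x_k).
$$

### 2.2 Agents and Feedback

A *Markov agent* chooses $\pi_k\in\Pi$, possibly at random, using only episodes $1,\dots,k-1$. For $N=1$, this is the protocol of Kulkarni et al. (2026). An *agent with memory* may base every action on everything she has seen, including $x_k$.

Both agents observe their trajectories. *Bandit feedback* reveals the losses along the trajectory, and *full-information feedback* reveals all of $\ell_k$ after the episode.

We call $(S,A,H)$ *admissible* if
$$
A\ge2,\qquad 3\log_2S\le H\le S/4,\qquad S\ge C\log^4(SA).
$$
Our tabular lower bounds and minimax rates refer to admissible sizes.

## 3 Technical Overview: Testing and Routing

### 3.1 Two Initial States: Selecting by Total Variation

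Policy optimization starts from the performance difference lemma. With $q_x^\star(s)$ the state occupancy of the comparator $\pi^\star$, it reads
$$
\mathcal R_K=\sum_s\sum_{k}q^\star_{x_k}(s)\,\bigl\langle\pi_k(\cdot\mid s)-\pi^\star(\cdot\mid s),\,Q_k^{\pi_k}(s,\cdot)\bigr\rangle .
$$
For $N=1$, the weight $q_{x_k}^\star(s)$ does not depend on $k$, so each state can learn on its own. For $N=2$, the right action at $s$ depends on the ratio of the two weights, and hence on the transitions *into* $s$.

We exploit this dependence. From the first start, the agent picks one of about $SA$ arms, and arm $i$ draws a state from an unknown distribution $P_i$. From the second start, the state is drawn from the uniform distribution $U$. Her next action must guess the start, and a wrong guess costs about $H$. The best error probability with arm $i$ is $\frac12(1-\mathrm{TV}(P_i,U))$.

The agent therefore needs the arm farthest from uniform. A typical arm is sampled about $K/(SA)$ times. At this sample size, we can hide a gap of order $S\sqrt{A/K}$ in total variation, up to logarithms.

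**Theorem 3.1** (Informal Version of Theorems 4.2 and 6.1). *With two initial states, the minimax regret of Markov agents is $\widetilde\Theta(HS\sqrt{AK})$.*

### 3.2 Many Initial States: Routing to Private Targets

Against an agent with memory, we give each start a hidden target pair whose loss is slightly lower in the episodes from that start. Episodes from other starts are of little help in locating it.

The difficulty is that the comparator has no memory: once two of its paths meet, it cannot separate them again. We arrange the layers as a Beneš network, which routes every permutation along vertex-disjoint paths. The comparator's current state then identifies its start, whatever the targets are.

**Theorem 3.2** (Informal Version of Theorems 5.1 and 6.1). *With a known transition and $N\le S/(4H)$ initial states, the minimax regret is $\widetilde\Theta(\sqrt{NHSAK})$, with or without memory.*

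## 4 Forcing $\widetilde\Omega(HS\sqrt{AK})$ Regret with Two Initial States

**The Selection Problem.** Let $\mathcal Y=[n]\times\{+,-\}$, and let $U$ be uniform on $\mathcal Y$. Each arm $i\in[M]$ has a parameter $\theta_i\in[-1,1]^n$, which defines
$$
P_i(j,\pm)=\frac{1\pm\theta_{ij}}{2n},\qquad F_i=\mathrm{TV}(P_i,U)=\frac1{2n}\sum_{j=1}^n|\theta_{ij}|.
$$
In round $k\in[K]$, a *sampler* adaptively chooses an arm $i_k$ and receives a fresh draw from $P_{i_k}$.

**Lemma 4.1** (Selection Lower Bound). *Let $J$ be the least integer with $J\ge\log_2n+4$ and $J\equiv2\pmod 4$. Suppose that $M\ge32$ and $n\ge32J^3\ln(2M)$. For every $K\ge1$, there is a prior on $(i^\star,\theta_1,\dots,\theta_M)$ under which every sampler has*
$$
\mathbb E\sum_{k=1}^K\bigl(F_{i^\star}-F_{i_k}\bigr)\ \ge\ \frac{\min\{K,\sqrt{nMK}\}}{80J^{3/2}} .
$$

**The Instance.** Let $n=\lfloor S/8\rfloor$, let $2^r$ be the largest power of two not exceeding $S/8$, and let $M=2^rA$. The MDP has four parts.

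- The initial state $x^{(1)}$ is the root of a binary tree on layers $0,\dots,r$. Action 1 moves left, and the other actions move right. The $M$ leaf-action pairs are the arms.
- The initial state $x^{(2)}$ begins a path on layers $0,\dots,r$, where actions have no effect.
- Layer $r+1$ is $\mathcal Y$. Arm $i$ enters it according to $P_i$, and the path enters it according to $U$.
- Two chains occupy the remaining $G=H-r-2$ layers. From $\mathcal Y$, action 1 leads to chain 1, and the other actions lead to chain 2. A chain cannot be left.

In an episode from $x^{(1)}$, every step on chain 2 has loss 1. In an episode from $x^{(2)}$, every step on chain 1 has loss 1. All other losses are zero.

**Theorem 4.2.** *Let $(S,A,H)$ be admissible and $K\ge1$. For every Markov agent, even with full-information feedback, there is an AMDP with two initial states and at most $S$ states on which*
$$
\mathbb E[\mathcal R_K]\ \ge\ \frac{c}{\log^{3/2}S}\,\min\bigl\{HK,\ HS\sqrt{AK}\bigr\}.
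$$

*Proof Sketch of Theorem 4.2.* Choose each start by a fair coin. A policy using arm $i$ has expected loss at least $\frac G2(1-F_i)$, with equality for the likelihood-ratio test. Lemma 4.1 then applies with $nM=\Theta(S^2A)$. Appendix A gives the full proof. ∎

**Hiding the Coin.** Memory does not help if the coin is hidden during the episode. Delete $x^{(2)}$, and let the coin decide whether arm $i$ draws from $P_i$ or from $U$. The same proof applies, since it allows the test to depend on the arm. This variant is a two-component latent MDP whose component is revealed in hindsight (Kwon et al., 2021). The upper bound of Zhou et al. (2023) for that model carries a factor $\sqrt\Gamma$, where $\Gamma$ is the largest transition support. Our instance shows that this factor cannot be dropped.

In a linear AMDP, the transitions and losses are linear in known $d$-dimensional features. The size of $\mathcal Y$ is then not limited by the dimension, and the effect is stronger.

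**Proposition 4.3.** *Let $H\ge3$ and $K\ge1$. For every Markov agent, there is a linear AMDP with $d=A=N=2$ on which $\mathbb E[\mathcal R_K]\ge(H-2)K/4$.*

## 5 Forcing $\widetilde\Omega(\sqrt{NHSAK})$ Regret on Agents with Memory

An agent with memory escapes Theorem 4.2 and Proposition 4.3 by running one copy of a single-start algorithm for each initial state. We now show that the resulting factor $\sqrt N$ is unavoidable.

**The Instance.** Let $n=2^r$ be the largest power of two not exceeding $S/H$. Every layer is a copy of $\{0,1\}^r$, except that layer 0 keeps only $N$ strings. We group the layers into $B=\lfloor H/(2r+1)\rfloor$ blocks.

The first $2r$ steps of a block address bits $1,2,\dots,r,r,\dots,2,1$ in this order. Action 1 flips the addressed bit, and the other actions keep it. The last layer of a block is its *scoring layer*. Scoring layers and leftover layers do not change the string, and only scoring layers carry losses.

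**Theorem 5.1.** *Let $(S,A,H)$ be admissible, $1\le N\le S/(4H)$, and $K\ge N$. For every agent with memory and bandit feedback, there are initial states and losses on this deterministic MDP such that*
$$
\mathbb E[\mathcal R_K]\ \ge\ \frac{c}{\log S}\,\min\bigl\{HK,\ \sqrt{NHSAK}\bigr\}.
$$
*This holds even if the agent knows the transition and the whole sequence $x_1,\dots,x_K$.*

For $N=\lfloor S/(4H)\rfloor$, the second term is of order $S\sqrt{AK}$.

*Proof Sketch of Theorem 5.1.* Give each start one hidden target in each scoring layer, at distinct states. A single Markov policy reaches all of them. The agent faces $NB$ bandit problems, each with about $nA$ arms and $K/N$ rounds. Appendix B gives the full proof. ∎

## 6 Attaining the Lower Bounds

We run mirror descent on the occupancy measures from all starts jointly. To keep the loss estimates optimistic, we discount each observation by the uncertainty of the transitions that preceded it. This resembles the rejection step of Kulkarni et al. (2026), applied to transitions instead of actions.

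**Confidence Sets.** For an *edge* $\xi=(s,a,s')$, let $c_k(\xi)$ count its traversals before episode $k$. Let $\widehat P_k$ be the empirical transition, defined arbitrarily at unvisited pairs. With $\beta=\ln(16S^2AK^2)$, set
$$
\rho_k(\xi)=\min\Bigl\{1,\,5\sqrt{\beta/c_k(\xi)}\Bigr\},\qquad \omega_k(\xi)=\frac{1-\rho_k(\xi)}{1+\rho_k(\xi)},
$$
where $\rho_k(\xi)=1$ if $c_k(\xi)=0$. Let $\mathcal P_k$ contain the transitions $P'$ such that
$$
|P'(\xi)-\widehat P_j(\xi)|\le\rho_j(\xi)\widehat P_j(\xi)\quad\text{for all } j\le k\text{ and all }\xi\text{ with }\rho_j(\xi)<1. \tag{1}
$$
The decision sets are
$$
\mathcal Q_k=\mathrm{conv}\bigl\{(q_x^{P',\pi})_{x\in\mathcal S_0}:\ P'\in\mathcal P_k,\ \pi\in\Pi\bigr\}.
$$
They are compact, convex, and decreasing in $k$. We write $D(q\|w)=\sum(q\ln(q/w)-q+w)$, summed over all coordinates $(x,s,a)$.

**Algorithm 1: Joint Mirror Descent with Discounted Observations**

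Initialize $w_1(x,s,a)=1/(A|\mathcal S_h|)$ for $s\in\mathcal S_h$. For $k=1,\dots,K$:

1. Compute $\widehat q_k=\arg\min_{q\in\mathcal Q_k}D(q\|w_k)$.
2. Write $\widehat q_k$ as a finite mixture of the vectors of pairs $(P',\pi)\in\mathcal P_k\times\Pi$. Draw one pair from this mixture and deploy its policy.
3. Observe the trajectory, with pairs $(s_{k,h},a_{k,h})$ and edges $\xi_{k,h}$. Set $W_k(s_{k,h},a_{k,h})=\prod_{h'<h}\omega_k(\xi_{k,h'})$, and set $W_k=0$ at unvisited pairs.
4. Set $\widehat\ell_k(x_k,s,a)=\ell_k(s,a)W_k(s,a)/\widehat q_k(x_k,s,a)$. The estimate is zero for $x\ne x_k$ and wherever the denominator is zero.
5. Update $w_{k+1}=\widehat q_k\exp(-\eta\widehat\ell_k)$ coordinatewise.

If Step 1 has no solution of finite divergence, the agent plays any policy in $\Pi$ from then on.

**Theorem 6.1.** *For every class $\Pi$ and every $N$, Algorithm 1 with $\eta=\sqrt{2NH\ln(SA)/(SAK)}$ is a Markov agent that, under bandit feedback, ensures*
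$$
\mathbb E[\mathcal R_K]\le\sqrt{2NHSAK\ln(SA)}+30HS\sqrt{\beta AK}+H=\widetilde O\bigl(HS\sqrt{AK}\bigr).
$$
*If $P$ is known, taking $\mathcal P_k=\{P\}$ and $\omega_k\equiv1$ leaves only the first term.*

*Proof Sketch of Theorem 6.1.* After discounting, the true transition is dominated by every member of $\mathcal P_k$. Hence $\widehat\ell_k$ underestimates the loss in expectation and has the usual second moment. The discounts cost at most $2H\sum_h\rho_k(\xi_{k,h})$ per episode, which we sum by counting edge traversals. Appendix C gives the full proof. ∎

## 7 Extension to Restricted Policy Classes

In Section 4, the second start acts as a price on action 1. A budget has the same effect. Remove $x^{(2)}$ and its path from that instance, and let
$$
\Pi_{\rm budget}=\Bigl\{\pi:\ \sum_{y\in\mathcal Y}\pi(1\mid y)\le n\Bigr\}.
$$
We call an instance *realizable* if $\Pi$ contains a policy that is optimal for $\sum_k\ell_k$, from every state, among all Markov policies. In that case, $\mathcal R_K$ is exactly the regret bounded by Kulkarni et al. (2026). The only change is that the agent must stay in $\Pi$.

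**Theorem 7.1.** *Let $(S,A,H)$ be admissible and $N=1$. Consider any agent confined to $\Pi_{\rm budget}$, even one who is shown $\ell_k$ before episode $k$.*

*(i) For every $K\ge1$, some instance with a fixed loss function has*
$$\mathbb E[\mathcal R_K]\ge c\min\{HK,\,HS\sqrt{AK}\}/\log^{3/2}S.$$

*(ii) For every $K\ge H$, some realizable instance whose loss function changes once has*
$$\mathbb E[\mathcal R_K]\ge c\min\{K,\,S\sqrt{HAK}\}/\log^{3/2}S.$$

Part (i) is tight by Theorem 6.1. Part (ii) requires the loss to change, as the next result shows.

**Proposition 7.2.** *Let $N=1$, and let the loss functions be i.i.d. with mean $\ell$. Suppose that $\Pi$ contains a policy that is optimal for $\ell$ from every state. Then some agent confined to $\Pi$, with bandit feedback and an unknown transition, has expected regret $\widetilde O(H^{3/2}\sqrt{SAK}+H^4S^2A)$ with respect to $\ell$.*

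*Proof Sketch of Theorem 7.1 and Proposition 7.2.* Under the budget, arm $i$ reaches chain 1 with probability at most $\frac12+F_i$, which gives (i). For (ii), a final phase penalizes action 1 wherever the comparator avoids it. This makes the comparator globally optimal after the regret has been incurred.

With stochastic losses, realizability instead makes each episode's regret a sum of nonnegative gaps. A constant-factor approximation of trajectory probabilities then suffices. The full proofs are in Appendices A and C. ∎

## 8 Conclusion and Future Directions

Adversarial and stochastic MDPs have the same minimax rate when there is one initial state and the policies are unrestricted. A second initial state, or one linear constraint, raises the regret of Markov agents to $\widetilde\Theta(HS\sqrt{AK})$. With many initial states, the dependence on $S$ is linear for every agent. Three questions remain open:

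- *What is the exact rate for agents with memory and an unknown transition?* For large $K$ and $N\le S/(4H)$, it lies between $\sqrt{(N+H)HSAK}$ and the $H\sqrt{NSAK}$ of independent copies, up to logarithms.
- *What is the right power of $H$ for realizable classes?* Theorems 6.1 and 7.1(ii) differ by $\sqrt H$.
- *Which policy classes keep the $\sqrt S$ rate?* Convexity is not enough, since $\Pi_{\rm budget}$ is convex.

# Supplementary Materials

## A Proofs for Two Initial States and Restricted Classes

### A.1 Proofs of the Main Theorems

The instance of Section 4 has at most $2^{r+1}+2n+2H\le S$ states. For admissible sizes, we have $G\ge H/2$, $\sqrt{nM}\ge S\sqrt A/16$, and $J=O(\log S)$, and the hypotheses of Lemma 4.1 hold.

Throughout, we draw $(i^\star,\theta)$ from the prior of that lemma. A lower bound on average over random instances implies the same bound for one fixed instance.

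For a policy $\pi$, write $u(y)=\pi(1\mid y)$ for $y\in\mathcal Y$. Every arm $i$ and every $u\in[0,1]^{\mathcal Y}$ satisfy
$$
\langle P_i-U,\,u\rangle\le F_i. \tag{2}
$$
Let $u^\star$ indicate, in each pair $\{(j,+),(j,-)\}$, one state of largest $P_{i^\star}$-probability. Then $\langle U,u^\star\rangle=\frac12$, and (2) is an equality for $(i^\star,u^\star)$. Let $\pi^\circ$ be the Markov policy that goes to arm $i^\star$ and uses $u^\star$.

*Proof of Theorem 4.2.* Draw $x_1,\dots,x_K$ independently and uniformly from the two initial states.

The agent defines a sampler as follows. In round $k$, the sampler obtains $\pi_k$, runs it through the tree to get an arm $i_k$, and requests a draw from $P_{i_k}$. If $x_k=x^{(1)}$, it uses this path and this draw to complete the agent's episode. Otherwise, it discards them and simulates the episode from $x^{(2)}$, which does not involve $\theta$. In both cases it can supply all of $\ell_k$.

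A policy with arm $i$ and rule $u$ loses $G(1-\langle P_i,u\rangle)$ from $x^{(1)}$ and $G\langle U,u\rangle$ from $x^{(2)}$. Let $u_k$ be the rule of $\pi_k$. Since $x_k$ is independent of $(\pi_k,i^\star,\theta)$, inequality (2) gives
$$
\mathbb E\,V_k^{\pi_k}(x_k)=\frac G2\,\mathbb E\bigl[1-\langle P_{i_k}-U,u_k\rangle\bigr]\ge\frac G2\,\mathbb E[1-F_{i_k}],
\qquad
\mathbb E\,V_k^{\pi^\circ}(x_k)=\frac G2\,\mathbb E[1-F_{i^\star}].
$$
Thus $\mathbb E[\mathcal R_K]\ge\frac G2\,\mathbb E\sum_k(F_{i^\star}-F_{i_k})$, and Lemma 4.1 gives the claim. ∎

*Proof of Theorem 7.1.* For (i), put loss 1 on chain 2 in every episode. The agent is again a sampler. Every policy in $\Pi_{\rm budget}$ has $\langle U,u\rangle\le\frac12$. By (2), its loss with arm $i$ is therefore at least $G(\frac12-F_i)$. The policy $\pi^\circ$ belongs to the class and loses exactly $G(\frac12-F_{i^\star})$. Lemma 4.1 gives the claim.

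For (ii), let $K_1=\lfloor K/H\rfloor\ge K/(2H)$. In the first $K_1$ episodes, use the instance of (i) with the prior for $K_1$ rounds. In the remaining episodes, put loss 1 on the pairs $(y,1)$ with $u^\star(y)=0$, and loss 0 everywhere else.

We check realizability for the summed loss. At each $y\in\mathcal Y$, every action other than 1 costs $GK_1$. Action 1 costs $0$ if $u^\star(y)=1$, and $K-K_1\ge GK_1$ otherwise. Backward induction therefore gives a policy that is optimal from every state and uses $u^\star$. This policy lies in $\Pi_{\rm budget}$.

In the second phase, $\pi^\circ$ has zero loss and the agent has nonnegative loss. Her expected regret is hence at least the bound of (i) for $K_1$ episodes, which is of the claimed order. ∎

*Proof of Proposition 4.3.* Let layer 1 be $[2K]\times\{+,-\}$, followed by two chains of length $H-2$, with action $a$ leading to chain $a$. Draw independent uniform signs $\sigma_1,\dots,\sigma_{2K}$. For a uniform index $j$, the start $x^{(1)}$ moves to $(j,\sigma_j)$, and $x^{(2)}$ moves to $(j,-\sigma_j)$. Choose the starts and losses as in Theorem 4.2.

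For $a\in\{1,2\}$, assign the feature $\mathbf e_a\in\mathbb R^2$ to all pairs at $x^{(a)}$, to action $a$ in layer 1, and to all pairs on chain $a$. These features do not depend on $\sigma$. Within a layer, pairs with equal features have equal transitions and losses. The AMDP is therefore linear, with the standard norm bounds $\sqrt d$ on its parameters.

A Markov policy that knows $\sigma$ has zero loss. In each episode, the drawn index $j$ is new with probability at least $\frac12$. Given this event, $j$, and $\pi_k$, the sign $\sigma_j$ is uniform, so the state in layer 1 is independent of $x_k$. The agent then enters the costly chain with probability $\frac12$. ∎

### A.2 Two Priors with Matching Moments

Let
$$
\delta=\min\Bigl\{1,\sqrt{\tfrac{nMJ}{88K}}\Bigr\},\qquad g=\frac{\delta}{J^{3/2}},\qquad t=\Bigl\lfloor\frac{8K}{M}\Bigr\rfloor .
$$
Let $\sigma_1,\dots,\sigma_J$ be independent uniform signs, with sum $X$ and product $\chi$. Define $\nu_\pm$ as the law of $\delta X/J$ conditioned on $\chi=\pm1$. The conditional laws of the signs have densities $1\pm\chi$, so every function $f$ satisfies
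$$
\mathbb E_{\nu_+}f-\mathbb E_{\nu_-}f=2\,\mathbb E\bigl[\chi\,f(\delta X/J)\bigr]. \tag{3}
$$

**Lemma A.1.** *The laws $\nu_+$ and $\nu_-$ have the same moments of every order below $J$. Moreover, $\mathbb E_{\nu_+}|\theta|-\mathbb E_{\nu_-}|\theta|\ge g$.*

*Proof.* For $v<J$, every monomial in the expansion of $X^v$ omits some sign. Hence $\mathbb E[\chi X^v]=0$, and (3) gives the first claim.

Let $Y=\sigma_3+\dots+\sigma_J$, which is an even integer. Averaging over $\sigma_1$ and $\sigma_2$ gives
$$
\mathbb E\bigl[\sigma_1\sigma_2|X|\ \big|\ \sigma_3,\dots,\sigma_J\bigr]=\tfrac14\bigl(|Y+2|+|Y-2|-2|Y|\bigr)=\mathbf 1[Y=0].
$$
When $Y=0$, exactly $(J-2)/2$ of the remaining signs are negative. This number is even, so their product is 1. Using $\binom{2m}{m}4^{-m}\ge1/(2\sqrt m)$, we obtain
$$
\mathbb E[\chi|X|]=\Pr(Y=0)\ge1/\sqrt{2J}.
$$
By (3), the gap is at least $2\delta/(J\sqrt{2J})\ge g$. ∎

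**Lemma A.2.** *Draw the parameter of an arm from $\nu_+^{\otimes n}$ or from $\nu_-^{\otimes n}$, and then take $t$ samples from that arm. The two resulting laws on $\mathcal Y^t$ are within total variation distance $1/8$.*

*Proof.* The indices $j$ of the samples are i.i.d. uniform and independent of the parameter. Condition on them, and let $t_j$ be the number equal to $j$. Signs with different indices are then independent.

Relative to the uniform law, the signs $b_1,\dots,b_{t_j}$ with index $j$ have density
$$
f_\pm(b)=\mathbb E_{\nu_\pm}\prod_{l}(1+\theta b_l)=\sum_{I\subseteq[t_j]}\mathbb E_{\nu_\pm}\bigl[\theta^{|I|}\bigr]\prod_{l\in I}b_l .
$$
The moments of order $v$ agree for $v<J$, and differ by at most $2\delta^v$ otherwise. By Cauchy–Schwarz and Parseval's identity, the total variation distance $d_j$ between these two laws satisfies
$$
d_j^2\le\tfrac14\|f_+-f_-\|_2^2\le\sum_{v\ge J}\binom{t_j}{v}\delta^{2v}.
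$$
Since $t_j$ is binomial, $\mathbb E\binom{t_j}{v}=\binom tv n^{-v}\le(et/(nv))^v$. Our parameters give $t\delta^2\le nJ/11$, so
$$
\mathbb E\,d_j^2\le\sum_{v\ge J}(e/11)^v\le\tfrac43\,4^{-J}.
$$
Total variation is subadditive over products. The overall distance is therefore at most $\sum_j\mathbb E\,d_j\le2n\,2^{-J}\le1/8$. ∎

### A.3 Proof of Lemma 4.1

Choose $i^\star$ uniformly from $[M]$. Draw $\theta_{i^\star}$ from $\nu_+^{\otimes n}$ and every other $\theta_i$ from $\nu_-^{\otimes n}$, independently. Let $\Pr_i$ be the law given $i^\star=i$, and let $\Pr_0$ be the law in which all arms use $\nu_-^{\otimes n}$. Let $T_i$ be the number of rounds in which arm $i$ is chosen.

**The Special Arm Is Rarely Chosen.** Generate the samples of every arm in advance. The event $\{T_i>t\}$ is determined by the first $t$ samples of arm $i$, the samples of the other arms, and the sampler's randomness. The last two are independent of the first and have the same law under $\Pr_i$ and $\Pr_0$. Lemma A.2 and Markov's inequality thus give
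$$
\Pr(T_{i^\star}>t)\le\frac18+\frac1M\sum_i\Pr\nolimits_0(T_i\ge t+1)\le\frac18+\frac{K}{M(t+1)}\le\frac14 .
$$
As $M\ge32$, we have $t\le K/4$. Hence $\mathbb E\,T_{i^\star}\le t+K/4\le K/2$.

**The Other Arms Are Worse.** Let $Z=\max_i\bigl|F_i-\mathbb E[F_i\mid i^\star]\bigr|$. Given $i^\star$, each $F_i$ is a sum of $n$ independent variables in $[0,\delta/(2n)]$. It is therefore sub-Gaussian with variance proxy $\delta^2/(16n)$. The maximal inequality and $n\ge32J^3\ln(2M)$ yield
$$
\mathbb E\,Z\le\frac{\delta}{4\sqrt n}\sqrt{2\ln(2M)}\le\frac g{16}.
$$
By Lemma A.1, every round satisfies $F_{i^\star}-F_{i_k}\ge\frac g2\mathbf 1[i_k\ne i^\star]-2Z$. Summing over the rounds,
$$
\mathbb E\sum_k(F_{i^\star}-F_{i_k})\ge\frac{Kg}{4}-\frac{Kg}{8}=\frac{K\delta}{8J^{3/2}}\ge\frac{\min\{K,\sqrt{nMK}\}}{80J^{3/2}}.\qquad∎
$$

## B Proof for Agents with Memory

*Proof of Theorem 5.1.* The instance has at most $nH\le S$ states. It satisfies $n>S/(2H)\ge2N$ and $B\ge H/(6\log_2S)$.

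**The Losses.** Let $T=\lfloor K/N\rfloor$, so that $NT\ge K/2$. Use each initial state for $T$ episodes in a fixed order, and give any remaining episodes zero loss. Set
$$
M=(n-N+1)A\ge\max\{4,\,nA/2\},\qquad \epsilon=\tfrac14\min\{1,\sqrt{M/T}\}.
$$
Independently for each block $b$, assign distinct scoring states to the $N$ starts uniformly at random. Attach an independent uniform action to each of these states. This defines a target pair $z_{x,b}$ for each start $x$.

In an episode from $x$, the pairs in scoring layers receive independent Bernoulli losses. The mean is $\frac12-\epsilon$ at $z_{x,1},\dots,z_{x,B}$ and $\frac12$ elsewhere. All losses are drawn before the interaction.

**The Comparator.** Apply Lemma D.1 in every block, after extending the assignment of the $N$ starts to a permutation. We obtain vertex-disjoint paths from the $N$ starts, each passing through its own target states. Since no state lies on two paths, one deterministic Markov policy follows all of them and takes every target action.

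Let $T_{x,b}$ count the agent's visits to $z_{x,b}$ in the $T$ episodes from $x$. Comparing with this policy gives
$$
\mathbb E[\mathcal R_K]\ge\epsilon\sum_{x,b}\bigl(T-\mathbb E\,T_{x,b}\bigr). \tag{4}
$$

**The Agent.** We use the change-of-measure argument of Auer et al. (2002). Fix $(x,b)$ and condition on all other targets. Then $z_{x,b}$ is uniform over a set of $M$ pairs.

Let $\mathbb E_z$ refer to $z_{x,b}=z$, and let $\mathbb E_0$ refer to the instance in which this one target is removed. Let $T(z)$ count the visits to $z$ in the $T$ episodes from $x$. By the chain rule, the KL divergence from the null law of the observations to their law under $z$ is
$$
-\tfrac12\ln(1-4\epsilon^2)\,\mathbb E_0T(z)\le4\epsilon^2\,\mathbb E_0T(z).
$$
Pinsker's inequality gives $\mathbb E_zT(z)\le\mathbb E_0T(z)+T\epsilon\sqrt{2\mathbb E_0T(z)}$. We average over $z$, using $\sum_zT(z)\le T$ and Jensen's inequality:
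$$
\mathbb E\,T_{x,b}\le\frac TM+T\epsilon\sqrt{\frac{2T}M}\le\frac{1+\sqrt2}{4}\,T\le\frac{2T}3 .
$$
By (4),
$$
\mathbb E[\mathcal R_K]\ge\frac{NBT\epsilon}3\ge\frac B{24}\min\{K,\sqrt{NnAK}\}.
$$
The bounds on $B$ and $n$ complete the proof. ∎

## C Proofs of the Upper Bounds

Let $\mathbb E_{k-1}$ denote expectation given the first $k-1$ episodes, and let $\mathcal E_k=\{P\in\mathcal P_k\}$. These events decrease in $k$, and $\mathcal E_k$ is determined before episode $k$. Lemma D.2 gives $\Pr(\mathcal E_K)\ge1-1/K$.

### C.1 Proof of Theorem 6.1

Let $\pi^\star\in\Pi$ be the best policy in hindsight, and let $q^\star=(q_x^{P,\pi^\star})_{x\in\mathcal S_0}$. Let $L_k$ be the realized loss of episode $k$.

**The Estimates Are Optimistic.** On $\mathcal E_k$, every $P'\in\mathcal P_k$ and every edge satisfy $\omega_k(\xi)P(\xi)\le P'(\xi)$. Indeed, if $\rho_k(\xi)=1$, the left side is zero. Otherwise, (1) gives $P\le(1+\rho_k)\widehat P_k$ and $P'\ge(1-\rho_k)\widehat P_k$ at $\xi$.

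Suppose Step 2 draws $(P',\pi)$. Multiply this inequality along each partial trajectory ending at $(s,a)$, and sum over these trajectories. This shows that $W_k(s,a)$ has conditional mean at most $q_{x_k}^{P',\pi}(s,a)$. Averaging over the draw,
$$
\mathbb E_{k-1}W_k(s,a)\le\widehat q_k(x_k,s,a)\quad\text{on }\mathcal E_k .
$$
In particular, $W_k$ vanishes almost surely wherever $\widehat q_k(x_k,\cdot,\cdot)$ does. Since $W_k\le1$, on $\mathcal E_k$ we obtain
$$
\mathbb E_{k-1}\langle q^\star,\widehat\ell_k\rangle\le V_k^{\pi^\star}(x_k),\qquad \mathbb E_{k-1}\langle\widehat q_k,\widehat\ell_k^{\,2}\rangle\le SA. \tag{5}
$$

**Mirror Descent.** On $\mathcal E_k$, we have $q^\star\in\mathcal Q_k$. The Pythagorean inequality for projections onto closed convex sets (Csiszár, 1975) gives $D(q^\star\|\widehat q_k)\le D(q^\star\|w_k)$. Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we also have
$$
D(q^\star\|w_{k+1})-D(q^\star\|\widehat q_k)\le\eta\langle q^\star-\widehat q_k,\widehat\ell_k\rangle+\frac{\eta^2}2\langle\widehat q_k,\widehat\ell_k^{\,2}\rangle .
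$$
Initially $D(q^\star\|w_1)\le NH\ln(SA)$, so by induction Step 1 is well defined on $\mathcal E_k$. On $\mathcal E_K$, telescoping yields
$$
\sum_k\langle\widehat q_k,\widehat\ell_k\rangle\le\frac{NH\ln(SA)}\eta+\sum_k\mathbf 1[\mathcal E_k]\Bigl(\langle q^\star,\widehat\ell_k\rangle+\frac\eta2\langle\widehat q_k,\widehat\ell_k^{\,2}\rangle\Bigr). \tag{6}
$$

**The Cost of Discounting.** On $\mathcal E_k$, we have $\langle\widehat q_k,\widehat\ell_k\rangle=\langle W_k,\ell_k\rangle$ almost surely. Since $1-\omega_k\le2\rho_k$,
$$
L_k\le\langle\widehat q_k,\widehat\ell_k\rangle+2H\sum_{h=0}^{H-2}\rho_k(\xi_{k,h}). \tag{7}
$$
An edge traversed $m$ times contributes at most $\sum_{j=1}^{m}5\sqrt{2\beta/j}\le15\sqrt{\beta m}$ to $\sum_{k,h}\rho_k(\xi_{k,h})$. Layer $h$ has $A|\mathcal S_h||\mathcal S_{h+1}|$ edges and $K$ traversals. By Cauchy–Schwarz and the AM–GM inequality,
$$
\sum_{k,h}\rho_k(\xi_{k,h})\le15\sum_h\sqrt{\beta A|\mathcal S_h||\mathcal S_{h+1}|K}\le15S\sqrt{\beta AK}. \tag{8}
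$$

**Combining the Bounds.** The right side of (6) is nonnegative on every sample path. Outside $\mathcal E_K$, the total loss is at most $HK$. Taking expectations in (6)–(8) and using (5),
$$
\mathbb E[\mathcal R_K]\le\frac{NH\ln(SA)}\eta+\frac{\eta SAK}2+30HS\sqrt{\beta AK}+H .
$$
Substituting $\eta$ gives the stated bound, which is $\widetilde O(HS\sqrt{AK})$ because $N\le S$. If $P$ is known, then $\mathcal E_K$ always holds and there is no discounting, so the last two terms disappear. ∎

### C.2 Proof of Proposition 7.2

Let $x$ be the initial state, and let $V^\star$ be the optimal value function for $\ell$. Define the gaps
$$
\Delta(s,a)=\ell(s,a)+(PV^\star)(s,a)-V^\star(s)\in[0,H].
$$
For $z=(s,a)$, let $c_k(z)$ be its visit count before episode $k$, and let $\bar\ell_k(z)$ be its empirical mean loss (zero if unvisited). Put $b_k(z)=H\min\{1,\sqrt{\beta/c_k(z)}\}$.

We write $E_\pi$ and $\widehat E_\pi$ for expectations over a trajectory of $\pi$ under $P$ and $\widehat P_k$. Sums inside them run along the trajectory. The agent plays
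$$
\pi_k\in\arg\min_{\pi\in\Pi}\ \widehat E_\pi\sum(\bar\ell_k-b_k),
$$
and her regret in episode $k$ is $E_{\pi_k}\sum\Delta$.

**Optimism.** Let $\mathrm{err}_k=\bar\ell_k-\ell+(\widehat P_k-P)V^\star$. By Hoeffding's inequality and a union bound, $|\mathrm{err}_k|\le b_k$ for all $k$ with probability at least $1-1/K$. We work on this event and on $\mathcal E_K$. Their complements add at most $2H$ to the expected regret.

Telescoping $V^\star$ along a trajectory gives, for every $\pi$,
$$
\widehat E_\pi\sum(\bar\ell_k-b_k)=V^\star(x)+\widehat E_\pi\sum(\Delta+\mathrm{err}_k-b_k).
$$
For the optimal policy in $\Pi$, the right side is at most $V^\star(x)$. The same then holds for $\pi_k$, so
$$
\widehat E_{\pi_k}\sum\Delta\le2\,\widehat E_{\pi_k}\sum b_k. \tag{9}
$$

**Change of Measure.** Call an edge *known* if $c_k(\xi)\ge m_0=\lceil100H^2\beta\rceil$, which ensures $\rho_k(\xi)\le1/(2H)$. By (1), a partial trajectory using only known edges has probabilities under $P$ and $\widehat P_k$ within a factor 2 of each other.

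Let $p_k$ and $\widehat p_k$ be the probabilities that $\pi_k$ uses an unknown edge under these two transitions. The sums of $\Delta$ and of $b_k$ lie in $[0,H^2]$. Changing measure before and after (9) therefore gives
$$
E_{\pi_k}\sum\Delta\le8\,E_{\pi_k}\sum b_k+H^2p_k+4H^2\widehat p_k. \tag{10}
$$
The unknown edges leaving $z$ have total $\widehat P_k$-probability at most $\min\{1,Sm_0/c_k(z)\}$. Splitting according to the first unknown edge,
$$
\widehat p_k\le2\,E_{\pi_k}\sum\min\{1,\,Sm_0/c_k\}.
$$

**Summation.** At most $S^2Am_0$ episodes use an unknown edge, so $\mathbb E\sum_kp_k\le S^2Am_0$. Summing over the successive visits to each pair, the bounds on $\widehat p_k$ add up to $O(S^2Am_0\log(2K))$ in expectation. Likewise, the $HK$ visits give
$$
\mathbb E\sum_kE_{\pi_k}\sum b_k=O\bigl(H\sqrt{\beta HSAK}\bigr).
$$
Substituting these bounds into (10) gives $\widetilde O(H^{3/2}\sqrt{SAK}+H^4S^2A)$. ∎

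## D Auxiliary Lemmas

**Lemma D.1** (Routing; Beneš, 1964). *Consider $2r+1$ layers, each a copy of $\{0,1\}^r$, in which successive steps may flip bits $1,\dots,r,r,\dots,1$. For every permutation $f$ of $\{0,1\}^r$, there are vertex-disjoint paths from each $v$ in the first layer to $f(v)$ in the last.*

*Proof.* We use induction on $r$, the case $r=0$ being trivial. Pair two paths if their sources differ only in bit 1, and also pair two paths if their destinations differ only in bit 1. A union of two perfect matchings is bipartite, so we can color the paths 0 and 1 with paired paths colored differently.

In the first step, set bit 1 of each path to its color. Each color class now poses a permutation of the remaining $r-1$ bits in its own half of the network, which we route by induction. The last step sets bit 1 to its destination value. ∎

**Lemma D.2** (Confidence Sets). *With probability at least $1-1/K$, the transition $P$ belongs to $\mathcal P_k$ for every $k\in[K]$.*

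*Proof.* The successors observed at the visits to a pair form an i.i.d. sequence, whatever the initial states are. We use the empirical Bernstein inequality of Maurer and Pontil (2009) with a union bound, in the form given by Kulkarni et al. (2026, Appendix C). With probability at least $1-1/K$, for every edge $\xi=(s,a,s')$ and every $m\le K$, the frequency $\widehat p$ of $s'$ among the first $m$ successors of $(s,a)$ satisfies
$$
|P(\xi)-\widehat p|\le2\sqrt{\widehat p\beta/m}+5\beta/m .
$$
Take $m$ to be the number of visits before episode $k$, so that $m\widehat p=c_k(\xi)$. If $\rho_k(\xi)<1$, then $\sqrt{\beta/c_k(\xi)}<1/5$. The right side is then at most $3\widehat p\sqrt{\beta/c_k(\xi)}\le\rho_k(\xi)\widehat p$, which is (1). ∎
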